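# When the Stability LMI for Recurrent Equilibrium Network Controllers Costs No Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent equilibrium network (REN) controllers for partially observed plants with sector-bounded nonlinearities are trained under a matrix inequality that certifies stability. We determine when this constraint lowers the achievable reward. The comparison class consists of all continuous time-invariant controllers, of any order, that are robustly stabilizing when the sector bounds are read as energy bounds. Rewards have finite horizon and are lower semicontinuous and bounded below. Certified RENs match the optimal expected reward of this class for every plant and task if and only if their continuous activation satisfies two explicit conditions. SiLU, GELU and Mish satisfy them, while ReLU and tanh do not. When the conditions hold, acyclic networks with one state more than the plant suffice, and that state cannot be removed in general. Neither the number of neurons nor the exponential decay rate is prescribed.

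## I. Introduction

Reinforcement learning can optimize a neural network controller for almost any reward, but it does not guarantee stability. One remedy is to describe each neuron by a sector bound and to keep a Lyapunov inequality satisfied throughout training [2]. Junnarkar, Yin, Gu, Arcak and Seiler [1] carried this out for recurrent equilibrium networks [3] acting on partially observed plants with sector-bounded nonlinearities. For a fixed plant multiplier, they reduced the condition to a linear matrix inequality (LMI). The method was later extended to dissipativity specifications [4].

The condition looks restrictive. The Lyapunov function is quadratic, each neuron has one scalar multiplier, and the convex form uses a controller with as many states as the plant. For linear plants, [1] shows that convexifying the condition loses nothing. This leaves open how much reward the condition itself excludes. Recent work turns to neural storage functions [5], or proves that neural controllers can outperform linear ones [6]. We compare certified networks with *all* robustly stabilizing nonlinear controllers.

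*1) Contributions:* We prove a converse to the stability theorems of [1], in the setting of Section II-A and with no limit on the number of neurons.

- With SiLU, GELU or Mish activations, every robustly stabilizing controller is a limit of certified acyclic RENs on each finite horizon (Theorem 1).
- We characterize the continuous activations for which the certificate never lowers the optimal reward. No activation that is slope restricted in its sector has this property (Theorem 2).
- For the activations that do, order $n_G+1$ suffices for a plant of order $n_G$. The order $n_G$ used in [1] can lose the entire reward.

The main tool is an approximation theorem for memoryless networks. For the same activations, diagonal sector multipliers certify arbitrarily good approximations of every continuous map with $\|f(x)\|\le\|x\|$, however steep it is (Theorem 3).

The Youla parameterizations of [7], [8] cover all contracting and Lipschitz closed loops for certain known plants. Our converse concerns an uncertain plant, so the robustness margin must be preserved, and it assumes no incremental stability. Goujon [9] and Murari, Furuya and Schönlieb [10] recently proved that norm-constrained networks are dense in the 1-Lipschitz maps. Both pass from finite interpolation to uniform approximation by equicontinuity, which is unavailable here. Savkin and Petersen [11] showed that nonlinear controllers robustly stabilize no more plants than linear ones. That settles feasibility, but not which rewards can be attained.

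Several ingredients are borrowed: the concatenation proof of the S-procedure [11], [12], the game and information-state approach to $H_\infty$ control [13], [14], the energy tank of passivity-based control [15], and de Branges' proof of the Stone–Weierstrass theorem [16]. We prove the versions we need.

*2) Notation:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $x^+$ stands for $x(k+1)$. The projection onto the closed ball of radius $r\ge0$ about the origin is $\Pi_r$. Scalar functions act on vectors elementwise. Unless stated otherwise, limits of maps are uniform on compact sets.

## II. Partially Observed Systems with Sector-Bounded Nonlinearity

### A. Problem Formulation

We take the loop-transformed plant of [1] and add a process disturbance $w$:

$$
x^+=Ax+B_1q+B_2u+w,\qquad y=C_1x,\qquad p=C_2x+D_3q. \tag{1}
$$

Here $x\in\mathbb R^{n_G}$ and $y\in\mathbb R^{n_y}$. The nonlinearities $q_i=\Delta_i(p_i)$, $i=1,\dots,n_\Delta$, satisfy $|q_i|\le|p_i|$. Linear plants have $n_\Delta=0$. We discard redundant measurements, so that $C_1$ has full row rank.

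A *controller* $\pi$ is a system

$$
\chi^+=f(\chi,y),\qquad u=h(\chi,y),\qquad \chi(0)=0,
$$

where $\chi$ lies in any normed space, and $f,h$ are continuous and vanish at $(0,0)$. A trajectory is *from rest* if also $x(0)=0$.

**Definition 1.** Regard $q$ and $w$ as free inputs. The controller is *robustly stabilizing* if there is $c>0$ such that, for every $d\ge0$, every closed-loop trajectory from rest with $w\in\ell_2$ and

$$
\sum_{k<t}\big(q_i(k)^2-p_i(k)^2\big)\le d\quad\text{for all }t,i \tag{2}
$$

satisfies $\chi(k)\to0$ and $\sum_k\|(x,u,q)\|^2\le c\,(d+\sum_k\|w\|^2)$.

This is absolute stability in the style of [11]. A nonzero initial plant state can be produced by $w(0)$. Condition (2) covers every sector-bounded $\Delta$, and also dynamic $\Delta_i$ of gain at most one. Controllers that stabilize only because $\Delta$ is known or memoryless are excluded. By Lemma 1 below, they cannot satisfy the certificate either.

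A *task* consists of a horizon $T$, a random outcome $\varpi$, observations and a reward:

$$
y(k)=Y_k(u(0),\dots,u(k-1),\varpi),\qquad R=R(u(0),\dots,u(T),\varpi).
$$

**Assumption 1.** The maps $Y_k$ and $R$ are measurable. Each $Y_k$ is continuous in the actions. The reward is bounded below and lower semicontinuous in the actions.

This includes (1) with random initial state and disturbances, provided $q$ depends continuously on $x$. The reward can then be $\sum_k r_k(x(k),u(k))$ with any lower semicontinuous $r_k$ that are bounded below. It also includes training on a simulator that differs from (1). We write $J(\pi)$ for the expected reward of $\pi$.

**Problem 1.** Determine when certified RENs approach $J^\star=\sup\{J(\pi):\pi\text{ is robustly stabilizing}\}$.

### B. Controller Parameterization

Let the activation $\varphi$ be continuous and lie in the sector $[\alpha,\beta]$, with $\alpha<\beta$. Its loop transformation

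$$
\psi(t)=\frac{2\varphi(t)-(\alpha+\beta)t}{\beta-\alpha}
$$

satisfies $|\psi(t)|\le|t|$. A REN of order $n_\xi$ is

$$
\begin{bmatrix}\xi^+\\u\\v\end{bmatrix}=
\begin{bmatrix}A_K&B_{K1}&B_{K2}\\C_{K1}&D_{K1}&D_{K2}\\C_{K2}&D_{K3}&D_{K4}\end{bmatrix}
\begin{bmatrix}\xi\\z\\y\end{bmatrix},\qquad z=\psi(v),\qquad \xi(0)=0\in\mathbb R^{n_\xi}. \tag{3}
$$

As in [1], there are no biases. The REN is *well posed* if (3) has a unique solution $z$ for each $(\xi,y)$. It is *acyclic* if $D_{K3}$ is strictly lower triangular, which implies well-posedness.

Let $\zeta=(x,\xi)$. A well-posed REN is *certified* if there are $P\succ0$ and diagonal $\Lambda_\Delta,\Lambda_\phi\succ0$ such that, with $w=0$,

$$
\Xi:=\|\zeta^+\|_P^2-\|\zeta\|_P^2+\|p\|_{\Lambda_\Delta}^2-\|q\|_{\Lambda_\Delta}^2+\|v\|_{\Lambda_\phi}^2-\|z\|_{\Lambda_\phi}^2<0 \tag{4}
$$

for all nonzero $(\zeta,q,z)$, regarded as independent variables. Since (4) is strict, it is equivalent to the Lyapunov condition of [1] holding for some rate $\rho<1$.

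**Lemma 1.** A certified REN is a robustly stabilizing controller.

*Proof.* Setting $\zeta=0$ and $q=0$ in (4) shows that $D_{K3}$ is a strict contraction in $\|\cdot\|_{\Lambda_\phi}$. The solution of (3) therefore satisfies $\|z\|\le C\|(\xi,y)\|$. It is unique and has closed graph, so it is continuous.

With $w$ present, strictness gives $\Xi\le-\varepsilon\|(\zeta,q,z)\|^2+C\|w\|^2$. Summing and using (2) and $|z_i|\le|v_i|$ yields

$$
\varepsilon\sum\|(\zeta,q,z)\|^2\le d\operatorname{tr}\Lambda_\Delta+C\sum\|w\|^2 .
$$

This suffices because $u$ is linear in $(\zeta,z)$. ∎

### C. Quadratic Constraints for Activation Functions

Define $\Psi(t,t')=tt'-\psi(t)\psi(t')$. The sector bound says that $\Psi(t,t)\ge0$.

**Definition 2.** The activation is *rich* if the following hold.

- **(R1)** There is no real $\kappa\notin\{0,1\}$ with $\psi(\kappa t)=\kappa\psi(t)$ for all $t$.
- **(R2)** For every real $\eta\ne0$ there are $t,t'$ with $\Psi(t,t)+\Psi(t',t')+2\eta\Psi(t,t')<0$.

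Condition (R2) says that two copies of the neuron admit no off-diagonal multiplier of the kind used for repeated nonlinearities [17]. If $\varphi$ is slope restricted in its sector, then $\psi$ is 1-Lipschitz and (R2) fails at $\eta=-1$. Thus ReLU and tanh are not rich.

**Lemma 2.** Let $\varphi(t)=tG(t)$, where $G$ is continuous, $0<G<1$, $G(t)\to0$ as $t\to-\infty$, and $t(1-G(t))\to0$ as $t\to+\infty$. Then $\varphi$ is rich in the sector $[0,1]$.

SiLU, GELU and Mish have this form. Their functions $G$ are the logistic function, the normal distribution function and $\tanh\log(1+e^t)$.

*Proof.* Write $\psi(t)=t-2b(t)$ with $b(t)=t(1-G(t))$. A symmetry in (R1) would give $b(\kappa t)=\kappa b(t)$. If $|\kappa|\ne1$, then $b(\mu^j)=\mu^jb(1)\to\infty$ for $\mu=\max(\kappa^2,\kappa^{-2})$, which contradicts $b(+\infty)=0$. The case $\kappa=-1$ is excluded by $b(-\infty)=-\infty$.

For (R2), fix $t'=-\eta$ and let $t\to+\infty$. Then $\Psi(t,t)=o(t)$ and $\Psi(t,t')=2t\,b(t')+o(t)$, while $\eta\,b(t')<0$. ∎

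### D. Converse Stability Condition

**Theorem 1.** Let the activation be rich, and let $\pi$ robustly stabilize (1).

(a) For every $T$, there are certified acyclic RENs of order $n_G+1+Tn_y$ whose maps $(y(0),\dots,y(T))\mapsto(u(0),\dots,u(T))$ converge to that of $\pi$ uniformly on compact sets.

(b) For every task, there are certified acyclic RENs of order $n_G+1$ whose closed-loop actions $u(0),\dots,u(T)$ converge in probability to those of $\pi$.

In each part, one pair $(P,\Lambda_\Delta)$ serves the whole sequence.

The proof occupies Sections III and IV.

### E. Stabilizing Reinforcement Learning Problem

**Theorem 2.** For a continuous sector-bounded activation, the following are equivalent. Tasks satisfy Assumption 1, and the number of neurons is unrestricted.

1. The activation is rich.
2. For every plant (1) and task, the supremum of $J$ over certified acyclic RENs of order $n_G+1$ is $J^\star$.
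3. For every plant (1) and task, the supremum of $J$ over all certified RENs is $J^\star$.

Moreover, there are a plant with $n_G=n_\Delta=1$ and a task with $J^\star=1$ on which every certified REN of order $n_G$ has $J=0$, whatever its activation.

*Proof.* By Lemma 1, neither supremum exceeds $J^\star$, so 2 implies 3. If 1 holds, take an almost surely convergent subsequence in Theorem 1(b). Lower semicontinuity and Fatou's lemma give $\liminf J\ge J(\pi)$ along it, which proves 2. Section V-A proves that 3 implies 1, and Section V-B proves the last assertion. ∎

The extra state preserves convexity. Append to the plant a disconnected state with $x_0^+=0$. Certificates for the two plants correspond by adding $x_0^2$ to the Lyapunov function, or by restricting to $x_0=0$. The off-diagonal block of $P$ is now square, and a small perturbation makes it invertible without violating (4). The change of variables of [1], adapted there from [18], then represents every certified REN of order $n_G+1$ up to a change of controller coordinates.

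Acyclicity becomes the linear constraint that the variable $\Lambda_\phi D_{K3}$ be strictly lower triangular. For a fixed number of neurons and fixed $\Lambda_\Delta$, the feasible set in statement 2 is therefore described by an LMI. If $n_\Delta\le1$, homogeneity fixes $\Lambda_\Delta$ without loss. If $n_\Delta\ge2$, the search over $\Lambda_\Delta$ remains, as in [1].

## III. Memoryless Networks

### A. Certified Gain

A *network* is a map $g(x)=C'x+D'z$, where $z=\psi(v)$, $v=Cx+Dz$, and $D$ is strictly lower triangular. It has *certified gain* $\gamma$ if some diagonal $\Lambda\succeq0$ satisfies

$$
\|C'x+D'z\|^2+\|Cx+Dz\|_\Lambda^2\le\gamma^2\|x\|^2+\|z\|_\Lambda^2\quad\text{for all }(x,z). \tag{5}
$$

Let $\Gamma(f)\in[0,\infty]$ be the infimum of those $\gamma$ for which $f$ is a limit of networks with certified gain $\gamma$. Then $\|f(x)\|\le\Gamma(f)\|x\|$, and the sets $\{\Gamma\le\gamma\}$ are closed under limits. We have $\Gamma(\psi)\le1$, and $\Gamma$ of a linear map is its norm. Adding weighted copies of (5) and passing to limits gives

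$$
\Gamma(f\circ g)\le\Gamma(f)\Gamma(g),\qquad \Gamma(f+g)\le\Gamma(f)+\Gamma(g),\qquad \Gamma((f,g))^2\le\Gamma(f)^2+\Gamma(g)^2 .
$$

Likewise, $(x,x')\mapsto(f(x),g(x'))$ has $\Gamma\le\max(\Gamma(f),\Gamma(g))$.

A *smoothing* of $\psi$ is $\bar\psi(t)=\int\lambda\psi(t/\lambda)m(\lambda)\,d\lambda$, where $m$ is a smooth probability density with compact support in $(0,\infty)$. Riemann sums show that $\Gamma(\bar\psi)\le1$. With $k(\lambda)=\lambda^2m(\lambda)$, a substitution gives

$$
\bar\psi(t)=\int_0^\infty\frac{\psi(s)}{s}\,k(t/s)\,ds\qquad(t>0),
$$

and there is a similar formula for $t<0$. Hence $\bar\psi$ is smooth away from zero, with $|\bar\psi'|\le\int|k'(\lambda)|\,d\lambda/\lambda$. In particular it is Lipschitz. As $m$ concentrates at $1$, $\bar\psi$ tends to $\psi$.

In the rest of this section the activation is rich and $\Omega\subset\mathbb R^n\setminus\{0\}$ is compact.

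### B. Density, Amplification and Interpolation

The first lemma compensates for the absence of biases. It gives no bound on the gain.

**Lemma 3.** The space $\mathcal E$ of scalar functions with $\Gamma<\infty$ is dense in $C(\Omega)$.

*Proof.* Suppose not. Following [16], let $\mu$ be an extreme point of the unit ball of measures on $\Omega$ that annihilate $\mathcal E$. It has norm one. If $\theta$ is bounded and Borel and $\theta\mu$ annihilates $\mathcal E$, then $\theta$ is constant $|\mu|$-almost everywhere. To see this, shift and scale $\theta$ into $[1/3,2/3]$ and apply extremality to $\mu=\theta\mu+(1-\theta)\mu$.

Since $\mathcal E$ contains the linear functions, the support of $\mu$ contains two distinct points $x,x'$. Choose a linear function $s$ with $s(x)$ and $s(x')$ nonzero and distinct. For $r\in\mathcal E$, $\lambda\neq0$ and a smoothing $\bar\psi$, the functions

$$
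\varepsilon^{-1}\big[\bar\psi(\lambda s+\varepsilon r)-\bar\psi(\lambda s)-\bar\psi(s+\varepsilon r)+\bar\psi(s)\big]
$$

belong to $\mathcal E$ and are uniformly bounded on $\Omega$. As $\varepsilon\to0$ they converge pointwise to $\theta r$, where $\theta=\bar\psi'(\lambda s)-\bar\psi'(s)$ on $\{s\ne0\}$ and $\theta=0$ elsewhere. Thus $\theta\mu$ annihilates $\mathcal E$. Since $\theta$ is continuous at $x$ and $x'$, we get $\theta(x)=\theta(x')$.

Put $\kappa=s(x')/s(x)$. As $\lambda$ was arbitrary, $\bar\psi'(\kappa t)-\bar\psi'(t)$ is constant for $t\neq0$. Telescoping along $t,\kappa t,\kappa^2t,\dots$ shows that the constant is zero, because $\bar\psi'$ is bounded. Integration gives $\bar\psi(\kappa t)=\kappa\bar\psi(t)$. This holds for every smoothing and hence for $\psi$, contradicting (R1). ∎

The next lemma is the central step. The gain needed to approximate a function depends on its amplitude, but not on its slope or on the accuracy.

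**Lemma 4.** There is $M=M(\Omega,\psi)$ such that every $e\in C(\Omega)$ with $|e|\le1$ is a uniform limit on $\Omega$ of functions with $\Gamma\le M$.

*Proof.* By Lemma 3 there is $\varrho:\mathbb R\to\mathbb R$ with $\Gamma(\varrho)<\infty$ and $|\varrho(t)-\operatorname{sign}t|\le1/4$ for $1/2\le|t|\le2$.

We first build an amplifier. By (R2) with $\eta=-1$, $\psi$ is not 1-Lipschitz. Some smoothing therefore has $|\bar\psi'(t_0)|>1$ at a point $t_0\neq0$. Moving $t_0$ slightly, we may assume $\bar\psi(t_0)\ne0$. The map $t\mapsto\bar\psi(t_0t)/\bar\psi(t_0)$ fixes $1$. Let $\alpha$ be its $j$th iterate divided by the derivative of that iterate at $1$. Then

$$
\alpha'(1)=1,\qquad\Gamma(\alpha)\le|\bar\psi'(t_0)|^{-j}.
$$

Fix $j$ with $\Gamma(\alpha)\Gamma(\varrho)\le1/2$. Fix $\delta>0$ such that $\alpha$ is smooth with $|\alpha'-1|\le1/4$ on $[1-3\delta,1+3\delta]$.

By Lemma 3, choose $h\in\mathcal E$ with $|h-1|\le\delta$ on $\Omega$. Define

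$$
\mathcal Tf=\delta^{-1}\big[\alpha(h+\delta\varrho(f))-\alpha(h)\big].
$$

Then $\Gamma(\mathcal Tf)\le\Gamma(f)/2+M_0$, where $M_0=2\Gamma(\alpha)\Gamma(h)/\delta$. At any point of $\Omega$ where $\pm f\in[1/2,2]$, the mean value theorem gives $\pm\mathcal Tf\in[9/16,25/16]\subset[1/2,2]$.

Let $K_+,K_-\subset\Omega$ be disjoint and compact. Lemma 3 gives $f\in\mathcal E$ with $\pm f\in[1/2,2]$ on $K_\pm$. Repeated application of $\mathcal T$ keeps this property and reduces $\Gamma(f)$ to at most $3M_0$. In particular, $|f|\le3M_0\max_\Omega\|x\|$ on $\Omega$.

Given a signed measure $\mu$, choose $K_\pm$ inside the two sets of its Hahn decomposition, carrying nearly all of its mass. The functions $2f$ show that

$$
\sup\Big\{\int f\,d\mu:\Gamma(f)\le6M_0\Big\}\ge\|\mu\|\ge\int e\,d\mu .
$$

The Hahn–Banach theorem gives the claim with $M=6M_0$. ∎

We next move a finite set of points in many small steps, an idea also used in [9].

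**Lemma 5.** Let $x_1,\dots,x_N$ be distinct and nonzero, let $\|y_j\|\le\|x_j\|$, and let $\varepsilon>0$. There is $g$ with $g(x_j)=y_j$ for all $j$ and $\Gamma(g)\le1+\varepsilon$.

*Proof.* A dense subspace of a finite-dimensional space is the whole space. Lemma 3 therefore gives $h$ with $\Gamma(h)<\infty$ that sends $x_j$ to the $j$th unit vector of $\mathbb R^N$. For small $\delta>0$, the map $x\mapsto(x,2\delta h(x))$ has $\Gamma\le1+\varepsilon$. The images of the points have Gram matrix $G_0=[x_i^\top x_j]+4\delta^2I$. Set $G_1=[y_i^\top y_j]+\delta^2I$. The diagonal of $G_0-G_1$ is positive.

For $v\in\mathbb R^N$, let $N_v=vv^\top-\psi(v)\psi(v)^\top$. Take $v$ supported on two indices $i,j$. By (R2), the $(i,j)$ entry of $N_v$ can be given either sign while the diagonal is arbitrarily small in comparison. Using one such vector for each nonzero off-diagonal pair, we obtain

$$
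G_0-\sum_l\lambda_lN_{v_l}=G_1+\Sigma,\qquad\lambda_l>0,\quad\Sigma\succeq0\text{ diagonal}.
$$

Recall that a linear contraction maps one list of points to another whenever the first Gram matrix dominates the second. Suppose the current Gram matrix is $G\succeq\lambda vv^\top$. Map the points to $(\sqrt\lambda\,v_j,r_j)$, where the $r_j$ have Gram matrix $G-\lambda vv^\top$. Then apply $t\mapsto\sqrt\lambda\,\psi(t/\sqrt\lambda)$ to the first coordinate. This step has $\Gamma\le1$ and replaces $G$ by $G-\lambda N_v$.

Run $m$ times through the list $(\lambda_l/m,v_l)$. All intermediate matrices lie within $O(1/m)$ of the segment from $G_0$ to $G_1+\Sigma$, on which $G\succeq\delta^2I$. Every step is therefore permitted for large $m$. The final Gram matrix dominates $[y_i^\top y_j]$, so one more linear contraction finishes the construction. ∎

### C. Lossless Approximation

**Theorem 3.** Let the activation be rich. Every continuous $f:\mathbb R^n\to\mathbb R^m$ with $\|f(x)\|\le\|x\|$ is a limit, uniformly on compact sets, of networks with certified gain less than one.

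*Proof.* Fix $\varepsilon\in(0,1)$ and let $\Omega=\{\varepsilon\le\|x\|\le1/\varepsilon\}$. We show that $f$ is a uniform limit on $\Omega$ of maps with $\Gamma\le(1+\varepsilon)^2$. On $\|x\|\le\varepsilon$ their error is at most $5\varepsilon$, so letting $\varepsilon\to0$ and rescaling then proves the theorem. These maps form a convex set. By the Hahn–Banach theorem, it suffices to approximate $f$ in $L^1(\mu)$ for each finite positive measure $\mu$ on $\Omega$.

Take $M$ from Lemma 4 and $0<\delta\le\varepsilon/(\sqrt nM)$. By regularity of $\mu$, there are finitely many disjoint nonempty compact sets $K_j\subset\Omega$, of diameter at most $\delta$, that miss a set of measure at most $\delta$. Pick $x_j\in K_j$. Lemma 5 gives $g$ with $g(x_j)=f(x_j)$ and $\Gamma(g)\le1+\varepsilon$.

Tietze's theorem gives a continuous $e:\Omega\to[-\delta,\delta]^n$ with $e(x)=x_j-x$ on $K_j$. By Lemma 4, $e$ is a uniform limit on $\Omega$ of maps $e'$ with $\Gamma(e')\le\sqrt nM\delta\le\varepsilon$.

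The maps $x\mapsto g(x+e'(x))$ have $\Gamma\le(1+\varepsilon)^2$. They converge uniformly to $f(x_j)$ on $K_j$, and they are bounded by $4/\varepsilon$ on $\Omega$. Since $f$ is uniformly continuous on $\Omega$, letting $\delta\to0$ makes the $L^1(\mu)$ error arbitrarily small. ∎

The theorem gives no bound on size. However, once a network for $f$ is available, the additional cost of certifying it depends only weakly on that network.

**Corollary 1.** Fix a rich activation, input and output dimensions, a radius $r$ and $\varepsilon>0$. There is a constant $C$ with the following property. Let $g$ be a network with $N$ neurons and certified gain $\gamma\ge2$, and suppose $\|g(x)\|\le\|x\|$ for $\|x\|\le r$. Then $g$ is within $\varepsilon$, on that ball, of a network with certified gain less than one and at most $N+C\log\gamma$ neurons.

*Proof.* For small $\delta>0$, let $\varrho$ be continuous and nondecreasing, with $\varrho(t)=j\delta$ whenever $|t-j\delta|\le\delta/4$ and $j\in\mathbb Z$. Let

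$$
\mathcal B=\{(x,c):\delta\le\|x\|\le r,\ \max_i|c_i|\le r+2\delta\}.
$$

Choose $M$ with $\|\varrho(c)\|\le M\|x\|$ on $\mathcal B$, and put $\eta=\delta/(2M+1)$. Theorem 3 gives networks $S$ and $O$ of certified gain one such that, on $\mathcal B$,

$$
\|S(Mx,c/2)-\Pi_{M\|x\|}\varrho(c)\|\le\delta/4,\qquad\|O(x,\eta c)-\Pi_{\|x\|}c\|\le\delta .
$$

Neither depends on $g$. Put $c_0=g(x)$ and $c_{l+1}=S(Mx,c_l/2)$. The certified gains obey $\gamma_{l+1}\le M+\gamma_l/2$, so $\gamma_L\le2M+1$ for $L=\lceil\log_2\gamma\rceil$.

For $\delta\le\|x\|\le r$, a coordinate that starts in $[j\delta,(j+1)\delta]$ stays in $[(j-\frac14)\delta,(j+\frac54)\delta]$. The network $O(x,\eta c_L)/(1+2\delta)$ therefore has certified gain less than one, and its error on this set is at most a constant multiple of $\delta$. For $\|x\|\le\delta$ its error is at most $2\delta$. ∎

For a layered network, $\gamma$ can be the product of the spectral norms of the layers.

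## IV. Dynamic Controllers

Fix a robustly stabilizing controller $\pi$. Write $\omega=(q,w)$ and $e(t)=\sum_{k<t}\|(x,u,\omega)\|^2$.

### A. The Plant Multiplier

**Lemma 6.** There are $\gamma>0$ and a diagonal $\Lambda_\Delta\succ0$ such that the quadratic form

$$
\sigma(x,u,\omega)=\|q\|_{\Lambda_\Delta}^2-\|p\|_{\Lambda_\Delta}^2+\gamma\|w\|^2-\|(x,u,q)\|^2
$$

satisfies $\sum_{k<t}\sigma\ge e(t)$ for all $t$, on every closed-loop trajectory from rest with arbitrary input $\omega$.

*Proof.* To an input segment of length $t$, applied from rest, associate the vector

$$
j_0=\sum_{k<t}\big(\|(x,u,q)\|^2-c\|w\|^2\big),\qquad j_i=\sum_{k<t}(p_i^2-q_i^2),\quad i=1,\dots,n_\Delta .
$$

Take a finite list of segments, and let $\bar j$ be the sum of their vectors. Put $b(\bar j)=\sum_{i\ge1}\max(0,-\bar j_i)$.

Every finitely supported input satisfies (2) for some $d$, so $(x,\chi)\to0$ after it ends. By continuity and time invariance, we can apply the list $M$ times, with pauses of zero input so long that the contributions of the segments differ from their values from rest by at most $1$ in total. The pauses contribute nonnegative amounts to every component.

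The resulting trajectory satisfies (2) with $d=Mb(\bar j)+C$, where $C$ is one plus the energy of $q$ in the list. Definition 1 gives $M\bar j_0-1\le c(Mb(\bar j)+C)$. Letting $M\to\infty$, we obtain $\bar j_0\le c\,b(\bar j)$.

By homogeneity and continuity, the convex cone generated by the vectors $j$ is disjoint from the open convex cone $\{j_0>c\,b(j)\}$. Take a linear functional that is nonpositive on the first cone and positive on the second. The second contains every vector with $j_0>0$ and all $j_i\ge0$. We can therefore write the functional as $j_0+\sum_i\lambda_ij_i$ with $\lambda_i\ge0$.

The one-step segment with $w=0$ and $q$ equal to the $i$th unit vector gives $\lambda_i\ge1$. Take $\Lambda_\Delta=2\operatorname{diag}(\lambda_i)$ and $\gamma=2c+1$. ∎

### B. Loop Transformation

We now change the signals $(y,u)$ to new signals $(a,b)$, in terms of which $\pi$ has gain at most one. No regularity assumptions of $H_\infty$ theory are needed.

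**Lemma 7.** There are positive definite quadratic forms $F,H$ on $\mathbb R^{n_G}$, linear maps $L,L_0$ and invertible matrices $W_1,W_2$ such that the system

$$
\hat x^+=L(\hat x,y,u),\qquad a=W_1(y-C_1\hat x),\qquad b=W_2\big(u-L_0(\hat x,y)\big) \tag{6}
$$

has the following properties.

(a) Let $V_0=F(x)+H(x-\hat x)$. For all $(x,\hat x,u,\omega)$, with $y=C_1x$,

$$
V_0^+-V_0+\|a\|^2-\|b\|^2\le\sigma. \tag{7}
$$

The inequality is strict if $x,u,\omega,a$ vanish and $\hat x\neq0$.

(b) Let $y$ be any sequence, let $u$ be the response of $\pi$, and let $\hat x(0)=0$. Then

$$
E(t):=\sum_{k<t}\big(\|a\|^2-\|b\|^2\big)\ge0,
$$

with equality only if $a(0)=\dots=a(t-1)=0$.

*Proof. Step 1: the future.* Set $F_0=0$ and

$$
F_{j+1}(x)=\min_u\max_\omega\,[F_j(x^+)-\sigma(x,u,\omega)].
$$

We claim that $F_j$ is a nonnegative quadratic form and that every closed-loop trajectory from rest satisfies

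$$
\sum_{k<t}\sigma-F_j(x(t))\ge e(t). \tag{8}
$$

For $j=0$ this is Lemma 6. Suppose it holds for $j$. Taking $t=1$ shows that the bracket is at most $-\|\omega\|^2$ at $(x,u)=0$. Its maximum over $\omega$ is therefore a quadratic form in $(x,u)$. Taking $\omega=0$ shows that this maximum is at least $\|(x,u)\|^2$. Hence $F_{j+1}$ is a quadratic form with $F_{j+1}(x)\ge\|x\|^2$. Since $u(t)$ does not depend on $\omega(t)$, we may apply (8) at time $t+1$ with the maximizing $\omega(t)$. This proves (8) for $j+1$.

The recursion is monotone, so the $F_j$ increase. Taking $t=1$ and $\omega(0)=(0,x)$ in (8) gives $F_j(x)\le\gamma\|x\|^2$. Let $F$ be their limit. It is a fixed point of the recursion, because the Hessians in both optimizations are uniformly definite.

Put $\tau=\sigma+F(x)-F(x^+)$. For some $K$ and $S\succ0$ we then have

$$
\min_\omega\tau=-\|u-Kx\|_S^2 ,
$$

and (8) gives $\sum_{k<t}\tau\ge e(t)$ from rest.

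*Step 2: the past.* Call a plant trajectory from rest *silent* of length $t\ge1$ if $y(k)=0$ and $u(k)=0$ for $k<t$. Such a trajectory is a closed-loop trajectory, and it leaves $\chi(t)=0$. The silent trajectories of length $t$ form a linear space on which $\sum\tau$ is positive definite. Every endpoint is attainable through $w(t-1)$.

The minimum $H_t(x)$ of $\sum\tau$ over silent trajectories ending at $x$ is thus a quadratic form. It is at least $c_0\|x\|^2$ with $c_0>0$ independent of $t$, since $x(t)$ is a linear function of $(x(t-1),\omega(t-1))$. Prefixing a zero step shows that $H_t$ is nonincreasing in $t$. Its limit $H$ is positive definite, and splitting off the last step gives

$$
H(x')=\inf\{H(x)+\tau(x,0,\omega):C_1x=0,\ x^+=x'\}. \tag{9}
$$

Prefixing silent trajectories shows that every closed-loop trajectory with $\chi(0)=0$ and arbitrary $x(0)$ satisfies

$$
H(x(0))+\sum_{k<t}\tau\ge e(t). \tag{10}
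$$

*Step 3: completing the square.* Define

$$
\Phi(x',\hat x,y,u)=\min_{x,\omega}\{H(x-\hat x)+\tau(x,u,\omega):C_1x=y,\ x^+=x'\}. \tag{11}
$$

The constraints are always feasible. By (10) with $t=1$ and $C_1x(0)=0$, the objective is strictly convex on the feasible set. Hence the minimum is attained and $\Phi$ is a quadratic form. By (9), $\Phi(x',0,0,0)=H(x')$. It follows that

$$
\Phi=H\big(x'-L(\hat x,y,u)\big)+\beta(\hat x,y,u)
$$

for a linear map $L$, where

$$
\beta=\min_{x'}\Phi=\min_{C_1x=y}\big[H(x-\hat x)-\|u-Kx\|_S^2\big].
$$

Let $\bar x$ be the $H$-orthogonal projection of $\hat x$ onto $\{x:C_1x=y\}$, and put $L_0(\hat x,y)=K\bar x$. Then

$$
\beta=H(\bar x-\hat x)+\min_{C_1r=0}\big[H(r)-\|u-K\bar x-Kr\|_S^2\big].
$$

The first term is a positive definite form in $y-C_1\hat x$. The second is a quadratic form in $u-K\bar x$, and taking $r=0$ shows that it is negative definite. Thus $\beta=\|a\|^2-\|b\|^2$ for suitable invertible $W_1,W_2$.

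Inequality (7) now says that the minimum in (11) is at most the objective. Suppose $x,u,\omega,a$ vanish and $\hat x\ne0$. Then $C_1\hat x=0$, so the feasible set of (11) contains the line spanned by $(x,q,w)=(\hat x,0,-A\hat x)$. Along this line the objective has derivative $-2H(\hat x)\ne0$ at the origin. The origin is therefore not the minimizer, which proves (a).

For (b), put $x(t)=\hat x(t)$. For $k=t-1,\dots,0$, choose $(x(k),\omega(k))$ to attain (11) with $x'=x(k+1)$. This is a closed-loop trajectory with the given $y$ and $u$. Telescoping and using (10) gives

$$
E(t)=H(x(0))+\sum_{k<t}\tau\ge e(t).
$$

If $E(t)=0$, then $y$ and $u$ vanish before time $t$, and so does $a$. ∎

### C. Stability Condition

**Lemma 8.** Let $g$ be a network with certified gain less than one. Solve the last equation of (6) for $u$, and set

$$
(s^+,b)=g(s,a),\qquad s(0)=0\in\mathbb R^m,\qquad\hat x(0)=0. \tag{12}
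$$

The result is a certified acyclic REN of order $n_G+m$, with Lyapunov function $V_0+\|s\|^2$ and plant multiplier $\Lambda_\Delta$.

*Proof.* The controller has the form (3) with $\xi=(\hat x,s)$ and $D_{K3}=D$. Since $D$ is strictly triangular, some diagonal $\Lambda'\succ0$ satisfies $\|Dz\|_{\Lambda'}\le\frac12\|z\|_{\Lambda'}$. Let $\Lambda_\phi=\Lambda+\varepsilon\Lambda'$, with $\Lambda$ from (5). For small $\varepsilon>0$, the form

$$
\mathcal N=\|(s^+,b)\|^2-\|(s,a)\|^2+\|v\|_{\Lambda_\phi}^2-\|z\|_{\Lambda_\phi}^2
$$

is negative definite in $(s,a,z)$. With $w=0$,

$$
\Xi=\big[V_0^+-V_0+\|a\|^2-\|b\|^2-\sigma\big]-\|(x,u,q)\|^2+\mathcal N .
$$

All three terms are nonpositive. If the last two vanish, then $x,u,q,s,a,z$ all vanish. By Lemma 7(a), the first term is then negative unless $\hat x=0$. ∎

### D. Proof of Theorem 1

Given a word $(a(0),\dots,a(k))$, generate $y=C_1\hat x+W_1^{-1}a$ recursively, feed it to $\pi$, and run (6). Denote the resulting $b(k)$ by $Q(a(0),\dots,a(k))$. The map $Q$ is continuous on words of each length, and leading zeros do not affect it. Closing (6) with $b=Q(\cdots)$ recovers $\pi$. By Lemma 7(b), each word $\mathsf w$ has an energy surplus $E(\mathsf w)\ge0$, which is positive unless the word is zero.

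Call a map $g$ *admissible* if it is continuous and $\|g(s,a)\|\le\|(s,a)\|$. Over a finite horizon, the controller (12) is a finite composition of $g$ and linear maps. By Theorem 3 and Lemma 8, for admissible $g$ it is therefore a limit of certified acyclic RENs of the same order, all sharing $(P,\Lambda_\Delta)$. It remains to approximate $Q$ using admissible maps.

*Part (a).* Fix $\eta\in(0,1)$ and let $\theta=\sqrt{1-\eta^2}$. Use a scalar tank $s$ and a shift register $\mu$ holding the last $T$ values of $\eta a$. Define

$$
r=\sqrt{s^2+\theta^2\|a\|^2},\qquad b=\Pi_r\big(\theta\,Q(\mu/\eta,a)\big),\qquad s^+=\sqrt{r^2-\|b\|^2}.
$$

This map is admissible, because $\|\mu^+\|^2\le\|\mu\|^2+\eta^2\|a\|^2$. For $k\le T$, induction and $E\ge0$ show that $s(k)^2=\theta^2E(k)$ and that the projection is inactive. Hence $b(k)=\theta\,Q(a(0),\dots,a(k))$. Letting $\eta\to0$ proves (a).

*Part (b).* We let the tank level encode the history as well. For $N\ge1$, obtain $[a]_N$ by clipping each coordinate of $a$ to $[-N,N]$ and rounding it toward zero to a multiple of $1/N$. The values form a finite alphabet. Let $\mathcal W$ be the set of words over this alphabet that have length at most $T+1$ and a nonzero first letter.

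We have $E>0$ on the finite set $\mathcal W$. We can therefore choose numbers $\varepsilon(\mathsf w)\in(0,E(\mathsf w))$, larger for longer words, such that the levels

$$
s(\mathsf w)=\sqrt{E(\mathsf w)-\varepsilon(\mathsf w)}
$$

are distinct. Give the empty word level $0$. Define $g_N(0,0)=0$ and

$$
g_N(s(\mathsf w),\alpha)=\big(s(\mathsf w\alpha),Q(\mathsf w\alpha)\big)\qquad\text{for }\mathsf w\alpha\in\mathcal W .
$$

Since $E(\mathsf w\alpha)=E(\mathsf w)+\|\alpha\|^2-\|Q(\mathsf w\alpha)\|^2$, this finite table does not increase norms. Extend it continuously and apply $\Pi_{\|(s,a)\|}$ to make $g_N$ admissible. We now take three limits.

First, the controller (12) with $g(s,a)=g_N(s,[a]_N)$ produces $b(k)=Q([a(0)]_N,\dots,[a(k)]_N)$ for $k\le T$. If $a_N\to a$, then $[a_N]_N\to a$. By induction on $k$ and continuity of $Q$ and $Y_k$, its closed-loop actions converge to those of $\pi$ for every outcome.

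Second, fix $N$. In each coordinate, replace every jump of $[\cdot]_N$ by a linear ramp of width $1/j<1/N$ on the side nearer zero. The resulting quantizers are continuous and do not increase norms, so they yield admissible maps. At each fixed $a$ they equal $[a]_N$ for all large $j$. For every outcome, the closed-loop actions therefore eventually equal those in the first step.

Third, approximate each of these admissible maps by networks, using Theorem 3. The actions again converge for every outcome.

Each limit holds in probability. Convergence in probability is metrizable, so a diagonal choice gives one sequence of certified acyclic RENs of order $n_G+1$. ∎

The encoding in (b) may use closely spaced levels. Confusing two levels affects the reward, but the certificate holds at every controller state.

## V. Examples

Two examples complete the proof of Theorem 2. In both, the task is generated by the plant with $\Delta=0$ and $w=0$.

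### A. An activation that is not rich loses reward

Consider

$$
x_1^+=q,\qquad x_2^+=u,\qquad y=x_1,\qquad p=x_2 .
$$

Any continuous law $u=h(y)$ with $|h(y)|\le\theta|y|$ and $\theta<1$ is robustly stabilizing. Indeed, in truncated $\ell_2$ norms, $\|p\|\le\theta\|q\|+2\|w\|$ and $\|q\|\le\|p\|+\sqrt d$.

Let $x(0)=(y,0)$, where $y$ equals $1$ or $\kappa$ with equal probability. Give reward $1$ if $|u(0)-h(y)|<\varepsilon$ and reward $0$ otherwise. Then $J^\star=1$. Let $U(y)$ denote the first action of a certified REN.

Suppose (R1) fails for $\kappa$. Scaling a solution of (3) and using uniqueness gives $U(\kappa)=\kappa U(1)$. We choose $h(1)=1/2$ and $h(\kappa)=0$, which violates this relation.

Suppose instead that (R2) fails for $\eta$. It then fails for all smaller $|\eta|$ of the same sign, so assume $|\eta|<1$. Consider the two trajectories from rest driven by the impulses $q(0)=1$ and $q(0)=\kappa$. They have $p(2)=U(1)$ and $p(2)=U(\kappa)$. Apply $\Xi\le0$ to their sum and their difference, with weights $(1+\eta)/2$ and $(1-\eta)/2$, and sum over $k=0,1,2$.

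Each neuron contributes a positive multiple of $\Psi(v,v)+\Psi(v',v')+2\eta\Psi(v,v')\ge0$. Therefore

$$
U(1)^2+U(\kappa)^2+2\eta\,U(1)U(\kappa)\le1+\kappa^2+2\eta\kappa .
$$

Take $\kappa=-2\operatorname{sign}\eta$, $h(1)=\theta$ and $h(\kappa)=-\theta\kappa$. For $U=h$ the inequality reads $\theta^2(5+4|\eta|)\le5-4|\eta|$, which is false for $\theta$ near $1$.

In both cases $h$ violates a closed condition satisfied by every certified REN. For small $\varepsilon$, all certified RENs thus have $J\le1/2$, regardless of order and size.

### B. The extra state is needed

Consider

$$
x^+=q+u,\qquad y=x,\qquad p=x/\sqrt2,
$$

with $x(0)=1$. Give reward $1$ if $|x(1)|<1/8$ and $|u(1)|>1/2$, and reward $0$ otherwise.

The linear controller $\hat x^+=2u$, $s^+=y-\hat x$, $u=\frac23s$ gives $x(1)=0$ and $u(1)=2/3$. Its closed-loop eigenvalues are $0$ and $\pm i\sqrt{2/3}$. At frequency $\vartheta$, the squared gain from $q$ to $p$ is

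$$
\frac{|1+2\varsigma|^2}{2|1+\varsigma|^2},\qquad\varsigma=\tfrac23e^{-2i\vartheta}.
$$

The denominator exceeds the numerator by $1/9$. By the bounded real lemma the controller is certified, so $J^\star=1$.

Now take a certified REN of order one. After scaling, $\Lambda_\Delta=1$ and its Lyapunov function is $V=Zx^2+(\xi-gx)^2$. By (4) and the sector bound, its outputs $(u,\xi^+)$ at any $(x,\xi)$ satisfy

$$
V(q+u,\xi^+)-q^2\le V(x,\xi)-x^2/2\qquad\text{for all }q. \tag{13}
$$

Taking $\xi=gx$ and $q=0$ gives $\beta:=Z-\frac12\ge0$. Taking $x=\xi=0$ gives $Z\le1$.

Suppose the REN earns the reward. Write $u_0=u(0)=x(1)$, $u_1=u(1)$ and $r=\xi(1)-gu_0$. Apply (13) at time $1$ with $q=u_1$, and at time $0$ with $q=0$, to obtain

$$
(1+4\beta)u_1^2\le\beta u_0^2+r^2\le\beta+g^2 .
$$

Since $|u_0|<1/8$ and $|u_1|>1/2$, both $r^2$ and $g^2$ exceed $1/4$.

Finally, apply (13) at time $0$ with $q=\pm1$, choosing the sign so that $-rgq=|rg|$. This gives

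$$
r^2+2|rg|\le\tfrac12+2Z|u_0|<\tfrac34 .
$$

The left side exceeds $3/4$, a contradiction. Hence $J=0$. ∎

## VI. Conclusion

Relative to robust stabilization under energy bounds, the quadratic Lyapunov function and diagonal multipliers of [1] need not cost any finite-horizon reward. Losses can arise from the activation and from the controller order. A rich activation and one additional state remove both, and the resulting controllers need no equilibrium solver. Slope restriction, used in [1] to obtain well-posedness, rules out this conclusion.

The results concern optimal values. They do not bound the total number of neurons, preserve a prescribed decay rate, or show that projected gradient methods reach the optimum.
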